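# Stopping Sets and the Price of Partial Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

Helmbold, Littlestone and Long showed that an efficient mistake-bounded algorithm, written for a learner who is told every label, can be turned into an efficient apple tasting algorithm. We determine how far this principle extends. Consider any fixed finite game in which

- *a hidden function from a known class labels each instance,*
- *the learner's regret depends on its action and on the label, and*
- *the learner sees only a signal, possibly random, that depends on the action and the label.*

We define an integer $\ell\in\{1,2,\dots,\infty\}$, the *stopping number* of the game. Every class that is efficiently learnable in the standard mistake-bound model is efficiently learnable in the game with regret $\mathrm{poly}(n)\,T^{1/\ell}$ on $T$ trials. If learning parity with constant noise is hard and statistically sound non-interactive zero-knowledge proofs exist, then this exponent is optimal for every game, even when the instances are drawn at random. Every value of $\ell$ occurs. Under the same assumptions, there is a noise-free two-armed contextual bandit problem that is easy when both rewards are shown, has bounded regret given unlimited computation, and forces linear regret on efficient learners.

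With no cryptographic assumptions, we also determine the best regret of a black-box transformation, up to polylogarithmic factors, as a function of $T$ and the mistake bound $M$. This holds when $M$ is at least a constant times the logarithm of the number of trials and subroutine calls.

## 1 Introduction

Suppose that a merchant owns a program that learns what customers are willing to pay. After each prediction the program expects to be told the customer's true valuation, and in return it errs at most $M$ times. The merchant cannot supply this information. She posts a price and sees only whether the customer buys. Can she still use the program, or must she commission a new one?

Helmbold, Littlestone and Long [HLL00] answered a question of this kind for *apple tasting*, where labels are binary and are revealed only when the learner accepts the instance. They showed that randomly overriding a standard model algorithm gives $O(\sqrt{MT})$ expected mistakes on $T$ trials, at almost no computational cost. They presented their model as a first step toward finding out which results about the standard model survive when feedback is restricted. We answer this question, for efficient mistake-bounded learning, for every finite feedback structure.

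In apple tasting, a learner who pays for feedback obtains the label. In general no action may reveal the label, and then there is nothing certain to pass to the standard model algorithm. With unlimited time one can run a copy of the algorithm for each possible sequence of labels, as Auer and Long did for bandit classification [AL99]. This takes time exponential in $M$.

An efficient learner must guess. Suppose that the merchant's valuations and prices are $1,2,3$, and that her program predicts 1. A sale at price 3 identifies the label 3. No observation identifies the label 2. However, she can report "3" after every sale at price 3, and report "2" after a sale at price 2 with probability about $1/M$. If she tries the two prices equally often, then only about one report in $M$ is wrong, whatever the customers do. So the program has a good chance of receiving $M$ correct reports in a row.

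This method peels off labels one at a time. It gets stuck on what coding theorists call a *stopping set* [DPT+02]. When that happens, the learner's cheap actions are those that are optimal throughout the stopping set. These actions give less information, so they have a larger stopping set, which leaves fewer cheap actions, and so on. The *stopping number* $\ell$ counts the steps until no action is left.

Our main result (Corollary 8) is that, under the two cryptographic assumptions named in the abstract,

> the best regret exponent that can be guaranteed in polynomial time, for all classes that are efficiently learnable in the standard model, is exactly $1/\ell$.

The upper bound is unconditional. It comes from a transformation whose choice of action depends only on the standard model algorithm's current prediction (Theorems 1 and 5). The lower bound (Theorem 7) applies to all efficient learners, including those designed for the particular class.

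For black-box transformations we obtain an unconditional result that also covers the dependence on $M$. When $M$ is at least logarithmic in the numbers of calls and trials, our transformation is optimal up to polylogarithmic factors (Theorem 4). For the merchant with $k$ prices, the answer is $\min\{T,\sqrt{M^{k-1}T}\}$.

Work on apple tasting since [HLL00] has identified the possible rates for each class, for randomized [RSRT24] and deterministic [CM24] learners, without regard to running time. Finite partial monitoring games with adversarial outcomes and no instances are classified by the rates $0,\sqrt T,T^{2/3},T$ [BFP+14, LS19]. Our classification depends on different features of the game and has infinitely many exponents.

Efficient reductions are known for contextual bandits [FR20] and, recently, for contextual partial monitoring [BQJZ26]. They assume an oracle that can already be trained on partial feedback. We ask what can be done with an algorithm that needs labels.

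For bandit classification, the $\sqrt T$ upper bound by random exploration goes back to the Banditron [KST08]. The general bounds that are independent of $T$ are inefficient [AL99, DH13], and [BPS+19] gives lower bounds for a restricted kind of algorithm. The closest hardness result we know is due to Golowich, Moitra and Rohatgi [GMR24], who use a variant of noisy parity to separate reward-free reinforcement learning from regression. Their separation uses episodes with several steps, while our games have one step.

Section 2 gives the definitions. Section 3 presents the transformation and its black-box optimality, and Section 4 expresses its regret through the stopping number. Section 5 proves the lower bound for efficient learners. Section 6 treats specific games, and Section 7 lists open problems.

## 2 Preliminaries

A *game* $G$ consists of finite sets $A$ of actions, $Y$ of labels and $\Sigma$ of signals, a regret matrix $r:A\times Y\to[0,1]$ with $\min_a r(a,y)=0$ for every $y$, and signal probabilities $H(\sigma\mid a,y)$. All entries are rational. Let $h$ be the least positive value of $H$, and let $r_0$ be the least positive value of $r$, if there is one. The game is fixed, and constants may depend on it.

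A hidden function $f$ is chosen from a class $\mathcal F$ of functions from a finite set $X$ to $Y$. On trial $t$ the learner sees $x_t\in X$, chooses $a_t$, and receives a signal drawn from $H(\cdot\mid a_t,f(x_t))$. Its *regret* is $\mathbf E\sum_{t\le T}r(a_t,f(x_t))$. The learner knows $T$ and may toss coins with rational biases.

A *standard model algorithm* [Lit88] is a deterministic map $B$ from a list of labeled instances and a new instance to a label. It has *mistake bound* $M\ge1$ if it errs at most $M$ times on every sequence labeled by a member of $\mathcal F$, when told each label after predicting it.

A family $(\mathcal F_n)$, whose instances are strings of length polynomial in $n$, is *efficiently learnable* if it has a polynomial-time standard model algorithm with a mistake bound polynomial in $n$. A learner for $G$ is *efficient* if it runs in time polynomial in $n$ and $T$.

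**The stopping number.** The *cell* of an observation $(a,\sigma)$ is $\{y:H(\sigma\mid a,y)>0\}$. Action $a$ *isolates* $y$ in $S\subseteq Y$ if one of its cells meets $S$ in exactly $\{y\}$.

Fix a label $d$, to be thought of as $B$'s prediction. A set $S\ni d$ is a *stopping set* for $A'\subseteq A$ if no action of $A'$ isolates in $S$ a label other than $d$. The largest stopping set is found by *peeling*. Start from $Y$, and in each round delete all labels other than $d$ that some action of $A'$ isolates in the current set. No member of a stopping set is ever deleted, and what remains at the end is a stopping set.

Put $S_0=\emptyset$ and $A_0=A$, and for $i\ge1$ let

$$S_i=\text{the largest stopping set for }A_{i-1},\qquad A_i=\{a: r(a,y)=0\text{ for all }y\in S_i\}.$$

By induction the $S_i$ increase and the $A_i$ decrease. The *stopping number* $\ell(G)$ is the least $i$ such that $A_i=\emptyset$ for some choice of $d$, or $\infty$ if there is none. It can be computed in time polynomial in the size of $G$. Let $D$ be the largest number of deletion rounds in any of these peelings, or 1 if nothing is ever deleted. Thus $D\le\max\{1,|Y|-1\}$.

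**Exposure.** Fix $d$ and a distribution $q$ on $Y$. An observation $(a,\sigma)$ is *$\Lambda$-exposing* if there is a *witness* $y\ne d$ with

$$q(y)H(\sigma\mid a,y)>\Lambda\sum_{y'\ne y}q(y')H(\sigma\mid a,y').$$

That is, the posterior odds on some label other than $d$ exceed $\Lambda$. For a label drawn from $q$, let $\mathrm{cost}(a)$ be the expected regret of $a$, and let $\mathrm{ex}_\Lambda(a)$ be the probability that $a$ yields a $\Lambda$-exposing observation. Define

$$W(M,T)=\sup_{d,\,q}\ \min_{a\in A}\ \frac{\mathrm{cost}(a)}{1/T+\mathrm{ex}_{2M}(a)/M}.$$

Roughly, the ratio is the regret of repeating $a$ until either time runs out or $M$ reliable counterexamples have been found. Note that $W(M,T)\le T$.

## 3 Transformations

### 3.1 From the Standard Model to a Game

A *schedule* for $d$ is a distribution over pairs $(a,g)$, where $a$ is an action and $g:\Sigma\to(Y\setminus\{d\})\cup\{\bot\}$ is a guessing rule. When the label is $y$, let $\mathrm{reg}(y)$ be the schedule's expected regret. Let $\mathrm{right}(y)$ be the probability that $g(\sigma)=y$, and let $\mathrm{wrong}(y)$ be the probability that $g(\sigma)\notin\{y,\bot\}$.

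**Transformation *STtoG*.** Given $B$, $M$ and $T$, find the least integer $\omega\ge0$ such that every $d$ has a schedule satisfying

$$\mathrm{reg}(y)\le\omega\left(\frac1T+\frac4M\big(\mathrm{right}(y)-M\,\mathrm{wrong}(y)\big)\right)\quad\text{for all }y\in Y.\tag{1}$$

Start with an empty list. On each trial:

- Obtain $B$'s prediction $d$ from the list and $x_t$.
- Draw $(a,g)$ from the schedule for $d$, play $a$, and receive $\sigma$.
- If $g(\sigma)\ne\bot$, append $(x_t,g(\sigma))$ to the list.
- If the list has length $M+1$, empty it.

**Theorem 1** *If $B$ has mistake bound $M$ for $\mathcal F$, then STtoG has regret at most $5\lceil W(M,T)\rceil$ for every $f\in\mathcal F$ and every sequence of $T$ instances. It calls $B$ once per trial, and the rest of its work takes polynomial time.*

**Proof:** We first show that (1) can be satisfied with $\omega=\lceil W(M,T)\rceil$. Fix $d$. For any $q$, choose $a$ with $\mathrm{cost}(a)\le\omega(1/T+\mathrm{ex}_{2M}(a)/M)$. Let $g$ guess the witness on each $2M$-exposing signal, and return $\bot$ on the others.

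Given such a signal, the guess is right with some probability $p\ge1/2$ and wrong with probability less than $p/(2M)$. So the $q$-average of $\mathrm{right}-M\,\mathrm{wrong}$ is at least $\mathrm{ex}_{2M}(a)/4$, and $(a,g)$ satisfies (1) on average over $q$. By the minimax theorem, some schedule satisfies (1) for all $y$. For each $\omega$, condition (1) is a linear program of constant size, so the search takes polynomial time.

Every appended pair contradicts $B$'s prediction from the preceding part of the list. A list of $M+1$ such pairs must therefore contain a wrong guess. Hence, on every run,

$$\#\text{right guesses}\le M+M\cdot\#\text{wrong guesses}.$$

Summing (1) over the trials and taking expectations bounds the regret by $\omega(1+4)$. □

### 3.2 Limits on Transformations

Both of our lower bounds use the next lemma. Suppose that on each trial the label $y_t$ is drawn from $q$, independently of the *state*, which comprises everything that has happened before. Call a state *$\gamma$-blind* if there is a distribution $p$ on $A$ such that

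$$|\Pr(a_t=a\mid\text{state},\,y_t=y)-p(a)|\le\gamma\quad\text{for all $a$ and all $y$ with }q(y)>0.$$

Fix $d$, $\Lambda$ and an integer $N\ge1$. A trial is *counted* if fewer than $N$ $\Lambda$-exposing observations precede it, and it and all earlier trials begin in $\gamma$-blind states.

**Lemma 2** *Suppose that $\omega\ge0$ and $\mathrm{cost}(a)\ge\omega(1/T+\mathrm{ex}_\Lambda(a)/N)$ for all $a$. Let $\delta$ be the probability that, before the $N$th exposing observation, some trial begins in a state that is not $\gamma$-blind. Then the expected regret on counted trials is at least $(1-\delta)\omega-(1+\omega)|A|\gamma T$.*

**Proof:** Condition on the state at the start of a counted trial. The expected regret is at least $\sum_a p(a)\mathrm{cost}(a)-|A|\gamma$. The probability $\rho$ of exposure is at most $\sum_a p(a)\mathrm{ex}_\Lambda(a)+|A|\gamma$. So the expected regret is at least $\omega(1/T+\rho/N)-(1+\omega)|A|\gamma$. Now sum over the counted trials. With probability at least $1-\delta$, either there are $T$ of them or they include $N$ exposures. □

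The threshold $\Lambda$ can be lowered at a polynomial price.

**Lemma 3** *Let $\Lambda\ge\Lambda'\ge1/h$ and $\phi=|Y|\Lambda/(h^2\Lambda')$. For every $q$ there is a $q'$ with $\phi^{-|Y|}q\le q'\le\phi^{|Y|}q$ such that each observation that is $\Lambda'$-exposing under $q'$ is $\Lambda$-exposing under $q$.*

**Proof:** List the support of $q$ by decreasing probability. Replace each ratio $\rho\ge1$ of consecutive probabilities by $\max\{1,\rho/\phi\}$, and normalize. This gives the stated bounds on $q'$. It also gives, for all $y,y'$ in the support,

$$q'(y)/q'(y')\le\max\{1,\ q(y)/(\phi\, q(y'))\}.$$

Let $y$ witness a $\Lambda'$-exposing observation under $q'$. Any other $y'$ in the cell and in the support has $q'(y)/q'(y')>\Lambda'h\ge1$. Hence $q(y)/q(y')>\phi\Lambda'h=|Y|\Lambda/h$. Summing over $y'$ shows that $y$ is a witness for $\Lambda$ under $q$. □

A *black-box transformation* is a learner that is given only $M$, $T$, the domain and an oracle for $B$. Its running time is unrestricted, and it may call $B$ on any input.

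**Theorem 4** *Suppose that a black-box transformation makes at most $Q\ge1$ calls in $T$ trials. Let $\lambda=\ln(3QT)$, and suppose that $M\ge4\lambda/h$. Then its worst-case regret, over all classes and all algorithms with mistake bound $M$, is at least*

$$\frac{W(M,T)}{3\,(8|Y|\lambda/h^2)^{2|Y|}}-1.$$

**Proof:** Take any $d$ and $q$, and let $\omega_0$ be the corresponding minimum in the definition of $W$. Apply Lemma 3 with $\Lambda=2M$ and $\Lambda'=M/(4\lambda)$, so that $\phi=8|Y|\lambda/h^2$. Put $N=\lfloor M/2\rfloor\ge M/3$. Then $q'$ and $\Lambda'$ satisfy the hypothesis of Lemma 2 with $\omega=\omega_0/(3\phi^{2|Y|})$.

Let $X=\{1,\dots,T\}\times\{0,1\}$. Draw independent fair bits $b_t$ and labels $y_t\sim q'$. Put $x_t=(t,b_t)$ and $f(x_t)=y_t$, and let $f=d$ elsewhere.

Define $B_f$ as follows. It keeps only the first pair in its list for each instance. If the new instance $x$ is in the list, it repeats the listed label. Otherwise it predicts $d$, unless the list is *successful*, in which case it predicts $f(x)$. A list is successful if it has at least $M$ pairs with labels other than $d$, and the first $M$ of them agree with $f$. This algorithm has mistake bound $M$ for $\{f\}$.

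First run the transformation with an oracle that treats every list as unsuccessful. This oracle does not depend on $f$, so all states are $0$-blind. By Lemma 2, the regret on counted trials is at least $\omega$.

Consider a call made in this run before the $N$th exposure. Given what the transformation has seen, the pairs $(b_t,y_t)$ are independent. The $M$ relevant pairs of a successful list must have distinct values of $t$. At most $N$ of them concern the current trial or a trial with an exposing observation. Each of the others is correct with probability at most $\Lambda'/(1+\Lambda')$. For a past trial this is the definition of exposure, and for a future trial the bit $b_t$ must be guessed. So the list is successful with probability at most

$$\left(1-\frac1{1+\Lambda'}\right)^{M/2}\le e^{-M/(4\Lambda')}\le\frac1{QT}.$$

Except with probability $1/T$, the run with $B_f$ therefore agrees with this run on all counted trials. Its regret, averaged over $f$, is at least $\omega-1$. Take the supremum over $d$ and $q$. □

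## 4 General bounds

We now bound $W$ in terms of the stopping number, reading $1/\infty$ as $0$. When $\ell(G)$ is finite, put $\kappa=r_0/|Y|^2$.

**Theorem 5** *Let $\ell=\ell(G)$ and $P=(2|Y|M/h)^D$. Then*

$$W(M,T)\le P^{1-1/\ell}\,T^{1/\ell}.$$

*If $\ell$ is finite and $2M\ge1/h$, then also $W(M,T)\ge\kappa T^{1/\ell}/4$.*

For the lower bound, fix a $d$ with $A_\ell=\emptyset$. For an integer $R\ge1$, let $q_R(y)$ be proportional to $R^{1-i}$ on $S_i\setminus S_{i-1}$ for $1\le i\le\ell$, and zero outside $S_\ell$. The normalizing sum lies between $1$ and $|Y|$.

**Lemma 6** *Let $R=\lfloor T^{1/\ell}\rfloor$ and $q=q_R$. No observation whose cell contains $d$ is $(1/h)$-exposing, and for every $a$,*

$$\mathrm{cost}(a)\ge\frac{\kappa R}2\left(\frac1T+\mathrm{ex}_{1/h}(a)\right).$$

**Proof:** Choose $i\le\ell$ with $a\in A_{i-1}\setminus A_i$. Some label of $S_i$ gives $a$ positive regret, so $\mathrm{cost}(a)\ge r_0R^{1-i}/|Y|$.

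Suppose that $(a,\sigma)$ is $(1/h)$-exposing, with witness $y\in S_k\setminus S_{k-1}$. Every other label of the cell has smaller probability than $y$, and so lies outside $S_k$. Thus $a$ isolates $y$ in $S_k$. It follows that $a\notin A_{k-1}$, so $k>i$, and the cell misses $S_i$. In particular it misses $d$. We also obtain $\mathrm{ex}_{1/h}(a)\le q(Y\setminus S_i)\le|Y|R^{-i}$.

Hence $\mathrm{cost}(a)\ge\kappa R\,\mathrm{ex}_{1/h}(a)$. Since $R^i\le T$, we also have $\mathrm{cost}(a)\ge\kappa R/T$. Average the two inequalities. □

**Proof of Theorem 5:** The lower bound follows from Lemma 6, since $R\ge T^{1/\ell}/2$ and $\mathrm{ex}_{2M}\le\mathrm{ex}_{1/h}$.

For the upper bound, fix $d$, $q$ and a positive integer $k\le\ell$. Let $\omega$ be the minimum in the definition of $W$, and assume that $\omega>0$. Put $u_i=q(Y\setminus S_i)$, so that $u_0=1$. Every action in $A_i$ has cost at most $u_i$. We claim that

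$$u_{i+1}\le(P/\omega)\,u_i\qquad(0\le i\le k-2).\tag{2}$$

Assume that $u_{i+1}>0$. The *rank* of a label outside $S_{i+1}$ is the round in which it is deleted when peeling with $A_i$. Let $\theta=h/(2|Y|M)$, and choose $y\notin S_{i+1}$ to maximize $q(y)\theta^{\mathrm{rank}(y)}$. Then $q(y)\ge\theta^{D-1}u_{i+1}/|Y|$, and each label of smaller rank has probability at most $\theta q(y)$.

Some $a\in A_i$ has a cell consisting of $y$ and labels of smaller rank. This observation is $2M$-exposing, because $h>2M(|Y|-1)\theta$. Therefore $\mathrm{ex}_{2M}(a)\ge hq(y)\ge Mu_{i+1}/P$. This gives $\omega\le Pu_i/u_{i+1}$, which is (2).

Since $A_{k-1}$ is nonempty, $\omega\le Tu_{k-1}\le T(P/\omega)^{k-1}$. Thus $\omega\le P^{1-1/k}T^{1/k}$. Take $k=\ell$, or let $k\to\infty$. □

## 5 Efficient Learners and Random Draws

Theorem 4 leaves open whether a learner designed for a particular class can do better than a transformation. We show that for some classes it cannot improve the exponent. We make two assumptions, both against circuits of polynomial size.

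**LPN.** Fix any constant $\eta\in(0,1/2)$ and a uniform $K\in\mathbb F_2^n$. A *parity sample* is a pair $(z,\langle z,K\rangle+e)$, where $z$ is uniform and $e$ is an independent bit with mean $\eta$. Polynomially many parity samples are indistinguishable from uniform pairs [BFKL93].

**NIZK.** Every NP relation has a non-interactive proof system, using a public reference string, with three properties. Honest proofs are always accepted. Except with negligible probability over the reference string, no false statement has an accepted proof. Finally, an efficient simulator that is given no witnesses can produce a reference string, and proofs of adaptively chosen true statements, that are indistinguishable from real ones. Such systems follow, for example, from the decisional linear assumption [GOS12].

LPN implies one-way functions, and hence pseudorandom functions and statistically binding commitments [HILL99, GGM86, Nao91].

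**Theorem 7** *Assume LPN and NIZK, and let $\ell=\ell(G)$ be finite. There is an efficiently learnable family $(\mathcal F_n)$ with the following property. For every efficient learner, every polynomial $T=T(n)\ge1$ and all large $n$, there are an $f\in\mathcal F_n$ and a distribution on instances such that the learner's regret on $T$ independent draws is at least $\kappa T^{1/\ell}/17$.*

**Corollary 8** *Assume LPN and NIZK. For every game $G$ and every $\alpha\ge0$, the following are equivalent.*

1. *Every efficiently learnable family has an efficient learner for $G$ with regret at most $\mathrm{poly}(n)\,T^\alpha$.*
2. *$\alpha\ge1/\ell(G)$.*

*This holds whether the instances are chosen by an adversary or drawn independently from an unknown distribution.*

**Proof:** Theorems 1 and 5 show that the second statement implies the first. If $\alpha<1/\ell$, apply Theorem 7 with $T$ a sufficiently large power of $n$. □

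To prove Theorem 7 we imitate the oracle $B_f$ of Theorem 4. Each instance carries its label, encrypted under a key $K$. A label other than $d$ rules out one value of a few parities of $K$. Enough such facts determine a short list of keys, however the instances are chosen. If the label is at all uncertain, then no value is ruled out, and the learner faces a noisy parity problem.

Keep $d$ and $q_R$ from Section 4. Identify $Y$ with a subset of $\mathbb F_2^m$, where $m=\lceil\log_2|Y|\rceil\ge1$. For large $n$, set

$$\eta=\frac{h2^{-m}}{8m},\qquad j=\lceil\log n\,\log\log n\rceil,\qquad J=j+m+1,\qquad k=(n+1)^{2m}+n.$$

There will be $2^j$ *indices*, which is more than any polynomial in $n$. We ignore the exponentially small errors that come from sampling rational probabilities with fair bits.

### 5.1 Recovering the key

The next lemma starts from linearization, as used by Arora and Ge [AG11]. The difficulty here is that an adversary selects the constraints.

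**Lemma 9** *Let $Z_i$, for $i\in\{0,1\}^j$, be uniform and $k$-wise independent $m\times n$ matrices over $\mathbb F_2$. There is a polynomial-time algorithm for which the following holds with probability at least $1-2^{-n}$. For every $K$, given any $mk$ pairs $(Z_i,t_i)$ with distinct indices and $Z_iK\ne t_i$, it outputs a list of affine subspaces of dimension at most $J$, one of which contains $K$.*

**Proof:** Consider the polynomial functions of degree at most $m$ on $\mathbb F_2^n$. They form a space of dimension at most $(n+1)^m$, which has at most $2^{k-n}$ subspaces. For such a subspace $V$ and a product $g$ of fewer than $m$ affine forms, let

$$(V:g)=\{L\text{ affine}: gL\in V\}.$$

This is a subspace of the $(n+1)$-dimensional space of affine forms. Call it *large* if its codimension is at most $J$.

Call $i$ *bad for $V$* if, for some $p\le m$, there are affine forms $L_1,\dots,L_p$, whose linear parts are the first $p$ rows of $Z_i$, such that $(V:L_1\cdots L_{p-1})$ contains $L_p$ and is not large.

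Fix $p$, the first $p-1$ rows, and their constant terms. A subspace that is not large has at most $2^{n-J}$ elements. So row $p$ is the linear part of one of them with probability at most $2^{-J}$. Summing over $p$ and the constant terms, $i$ is bad for $V$ with probability less than $2^{m-J}=2^{-j-1}$. By $k$-wise independence, $V$ has $k$ bad indices with probability at most $2^{-k}$. With probability at least $1-2^{-n}$, therefore, every $V$ has fewer than $k$ bad indices. Assume this.

Let $I_m$ be the set of given indices. Let $L_{i,p}(X)$ be one plus the $p$th coordinate of $Z_iX+t_i$. Put $g_{i,p}=L_{i,1}\cdots L_{i,p}$ and $g_{i,0}=1$. The hypothesis says that $g_{i,m}(K)=0$. For $p=m,\dots,1$, the algorithm computes

$$V_p=\mathrm{span}\{g_{i,p}:i\in I_p\},\qquad I_{p-1}=\{i\in I_p:(V_p:g_{i,p-1})\text{ is large}\}.$$

For each $i\in I_{p-1}$ it outputs the set of common zeros of $(V_p:g_{i,p-1})$, if this set is nonempty. Such a set has dimension less than $J$.

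Every index in $I_p\setminus I_{p-1}$ is bad for $V_p$. So each step loses fewer than $k$ indices, and $I_0\neq\emptyset$. Let $p\ge1$ be least such that $g_{i,p}(K)=0$ for all $i\in I_p$. Then some $i\in I_{p-1}$ has $g_{i,p-1}(K)=1$. Every member of $V_p$ vanishes at $K$, and hence so does every member of $(V_p:g_{i,p-1})$. □

These subspaces are too large to enumerate. We use the theorem of Blum, Kalai and Wasserman [BKW03]: for constant $\eta<1/2$, a parity of at most $J$ bits can be found from noisy uniform examples, with probability at least $1/2$, using $2^{O(J/\log J)}$ time and examples. For our $J$ this bound is polynomial in $n$.

A *hint* consists of $n^2$ independent batches, each with enough parity samples and coin tosses for one run of their algorithm.

**Lemma 10** *There is a deterministic polynomial-time algorithm such that, except with negligible probability over the hint, the following holds. Given the hint and any affine subspace of dimension at most $J$ that contains $K$, it outputs a list containing $K$.*

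**Proof:** Write the subspace canonically as $\{K_0+Uv\}$, where $U$ has independent columns. A parity sample $(z,b)$ gives a noisy uniform example $(U^{\top}z,\ b+\langle z,K_0\rangle)$ for the vector $v$ that corresponds to $K$. Run the algorithm of [BKW03] on each batch. For a fixed subspace, all runs fail with probability at most $2^{-n^2}$. At most $2^{nJ}$ such subspaces contain $K$. □

### 5.2 Hiding the label

We first encode labels so that any function of $m$ bits becomes affine. This is a standard garbling argument [Yao86, FKN94].

**Lemma 11** *There are distributions $\mathrm{Code}(y)$, for $y\in Y$, with disjoint supports on strings of one constant length, such that the following holds. For every $\psi:\mathbb F_2^m\to Y$ there is a random affine map $\Gamma$ with $\Gamma(w)\sim\mathrm{Code}(\psi(w))$ for each fixed $w$.*

**Proof:** We use induction on the number of input bits. With no bits, encode $y$ by itself.

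Otherwise write $w=(w',b)$, and take independent maps $\Gamma_0,\Gamma_1$ for $\psi(\cdot,0)$ and $\psi(\cdot,1)$. Choose uniform pads $p_0,p_1$ and a fair bit $\tau$. Output two blocks, with $\Gamma_c(w')+p_c$ in position $\tau+c$, followed by the pointer $\tau+b$ and the pad $p_0+b(p_0+p_1)$.

This is affine in $w$. The pointer, the pad and the block not pointed to are independent and uniform. The remaining block is the pad plus an independent shorter encoding of $\psi(w)$. So the distribution of the output depends only on $\psi(w)$, which can be read from it. □

To *encrypt* a bit, add it to the last coordinates of $n$ fresh parity samples. Given $K$, a majority vote decrypts it, except with probability $2^{-\Omega(n)}$. A *body* with label $y$ and *offset* $w\in\mathbb F_2^m$ is a triple

$$\big(Z,\ \ u=ZK+w,\ \ \text{a bitwise encryption of a draw from }\mathrm{Code}(y)\big),$$

where $Z$ is a uniform $m\times n$ matrix.

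Let $\mu_d$ be uniform on $\mathbb F_2^m$. For $y\ne d$, let $\mu_y$ be uniform on $\mathbb F_2^m\setminus\{y\}$. A *random body* has $y\sim q_R$ and $w\sim\mu_y$. Thus

$$y\ne d\quad\text{implies}\quad ZK\ne u+y.\tag{3}$$

Let $\beta$ be the distribution of $m$ independent bits of mean $\eta$, and let $*$ denote convolution on $\mathbb F_2^m$. The first part of the next lemma is similar in purpose to the batch LPN lemma of [GMR24]. The second uses the method of [ACPS09] for encrypting affine functions of the key.

**Lemma 12**

1. *Every distribution $\mu$ on $\mathbb F_2^m$ equals $\beta*\nu$ for a real vector $\nu$ with sum 1 and $\|\nu\|_1\le2$. If $\mu\ge h2^{-m-1}$ everywhere, then $\nu\ge0$.*
2. *Suppose that we are given a joint distribution of $(y,w)$ in which $w\sim\beta*\nu$ for a distribution $\nu$. Then an efficient procedure, which does not know $K$, turns parity samples into a body whose label and offset have this joint distribution. It turns uniform pairs into a uniform string.*

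**Proof:** Write $\beta=\delta_0-\Delta$, where $\delta_0$ is the point mass at zero. Then $\Delta$ has sum 0 and $\|\Delta\|_1\le2m\eta\le1/2$. Take $\nu=\mu*\sum_{i\ge0}\Delta^{*i}$. We have $\|\nu-\mu\|_1\le4m\eta=h2^{-m-1}$, which proves the first part.

For the second part, stack $m$ samples as $(Z,b)$, draw $v\sim\nu$, and put $u=b+v$. The offset $w=u+ZK$ has distribution $\beta*\nu$ and is independent of $Z$. Draw a table $\psi$ whose entry at each point is distributed as the label given that offset. Draw $\Gamma$ for $\psi$ from Lemma 11.

Each bit of $\Gamma(u+ZK)$ has the form $\langle z_0,K\rangle+b_0$, with $z_0$ and $b_0$ known. To encrypt it, replace each of $n$ fresh samples $(z,b')$ by $(z+z_0,b'+b_0)$. The result has exactly the required distribution. If the samples are uniform, all these shifts leave them uniform. □

We can now analyze a learner that receives a hint and then sees independent random bodies. A reduction cannot prepare a body and its signal in advance, because the learner chooses its action after seeing the body. We handle this by rewinding.

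**Lemma 13** *Assume LPN. Let $T$ be polynomial in $n$, and let $R=\lfloor T^{1/\ell}\rfloor$. For all large $n$, an efficient learner that is given a hint and $T$ independent random bodies has regret at least $\kappa R/8$, on average over $K$.*

**Proof:** Let $\omega=\kappa R/2$ and $\gamma=\omega/(4(1+\omega)|A|T)$. We apply Lemmas 2 and 6 with $N=1$ and $\Lambda=1/h$, including $K$ in the state. It suffices to show that $\delta\le1/2$, since the regret is then at least $\omega/4$. We construct a distinguisher for LPN whose advantage is at least $\delta$ minus a negligible amount.

The distinguisher builds a hint from its samples and starts the learner. For each trial it performs a test and then advances the learner.

*The test.* For each $y\in Y$ and $v\in\mathbb F_2^m$, use Lemma 12 to make bodies with label $y$ and offset $v+e$, where $e\sim\beta$. Let $p(a\mid y,v)$ be the probability that the learner, from its current configuration, plays $a$ on such a body. Estimate all these numbers to within $\gamma/16$ by running copies of the learner. Polynomially many runs make the failure probability negligible. Accept if two estimates for the same $a$ differ by more than $\gamma/4$.

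With uniform samples, $p(a\mid y,v)$ does not depend on $(y,v)$. So the test accepts with negligible probability.

With parity samples, write $\mu_y=\beta*\nu_y$ as in Lemma 12. On a random body with label $y$, the learner plays $a$ with probability $\sum_v\nu_y(v)\,p(a\mid y,v)$. If every $p(a\mid y,v)$ is within $\gamma/2$ of $p(a\mid d,0)$, then this sum is within $\gamma$ of $p(a\mid d,0)$, and the state is $\gamma$-blind. So in a state that is not $\gamma$-blind, the test accepts except with negligible probability.

*Advancing.* Make up to $n$ attempts of the following kind, and halt without accepting if they all fail.

- Choose $a$ uniformly. Draw $\sigma$ as the signal of $a$ on a label from $q_R$. Fail if $(a,\sigma)$ is exposing.
- Make a body whose label has the posterior distribution given $(a,\sigma)$, with $w\sim\mu_y$.
- Show it to a copy of the learner. Fail unless the copy plays $a$. Otherwise give the copy $\sigma$, and continue from its new configuration.

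Lemma 12 permits the second step. Since the observation is not $(1/h)$-exposing, each $y\neq d$ has posterior probability at most $1/(1+h)\le1-h/2$. Hence every offset has probability at least $h2^{-m-1}$.

With parity samples, an attempt produces any given non-exposing transcript of one trial with exactly $1/|A|$ times its true probability. The label $d$ has probability at least $1/|Y|$ and never causes exposure. So an attempt succeeds with probability at least $1/(|A||Y|)$, and the limit of $n$ attempts has negligible effect.

A successful attempt is distributed as a true trial conditioned on no exposure. Without the limit, every history with no exposure is therefore at least as likely in the simulation as in the true process. It follows that the distinguisher accepts parity samples with probability at least $\delta$ minus a negligible amount. By LPN, $\delta$ is negligible. □

### 5.3 The class

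Lemma 9 requires that only $2^j$ bodies be available to the adversary, while Lemma 13 requires that bodies look freshly random. We reconcile these requirements by generating bodies pseudorandomly and certifying them. The device is that of a simulatable verifiable random function [CL07]. The use of certificates to neutralize unwanted instances goes back to [AK95].

**Proof of Theorem 7:** Let $\mathrm{Gen}(K,R;\cdot)$ turn a string of fair bits into a random body and its label. We arrange that $Z$ is copied directly from the bits, and that (3) always holds.

Let $\rho_s$ map indices to strings of the required length. It is the bitwise sum of a pseudorandom function and an independently chosen $k$-wise independent function, and $s$ contains the keys of both. Write $y_i$ and $\mathrm{body}_i$ for the output of $\mathrm{Gen}(K,R;\rho_s(i))$.

A *setup* for $R\le2^n$ chooses $K$ and $s$ at random, and forms

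$$\pi=(R,\ \text{a reference string},\ \text{a commitment to }(K,s),\ \text{a hint}).$$

Here the commitment includes its public random string. An instance is a tuple $(\pi',i,\mathrm{body},\mathrm{proof})$. It is *valid* if $\pi'=\pi$ and the proof is accepted for the following statement: the commitment opens to some $(K,s)$ for which $\mathrm{Gen}(K,R;\rho_s(i))$ produces this body. Validity can be checked from $\pi$. The *target* of the setup maps valid instances with index $i$ to $y_i$, and all other strings to $d$.

Call the setup *good* if

- every valid instance with index $i$ contains $\mathrm{body}_i$,
- decrypting and decoding $\mathrm{body}_i$ with $K$ gives $y_i$, for all $i$, and
- the conclusions of Lemmas 9 and 10 hold.

A setup is good except with negligible probability. The first condition follows from soundness and binding. The second follows from a union bound over the $2^j=2^{o(n)}$ indices, since each $\rho_s(i)$ is uniform. Let $\mathcal F_n$ consist of the targets of all good setups.

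*The family is efficiently learnable.* Predict $d$ until the first mistake. That instance is valid, so it reveals $\pi$. From then on, predict $d$ on invalid instances, and repeat the label of any index already seen in a valid instance. On new indices, continue to predict $d$ until $mk$ mistakes have occurred.

These mistakes have distinct indices and labels other than $d$. By (3) and Lemmas 9 and 10, they yield a polynomially long list of keys that contains $K$. Now predict by decrypting with the first key on the list, and discard a key when it causes a mistake. The key $K$ is never discarded. So both the running time and the number of mistakes are polynomial. On inputs for which a step is undefined, predict $d$.

*The regret is large.* Let $R=\lfloor T^{1/\ell}\rfloor$ and draw a setup. Generate each instance independently, using a uniform index and an honest proof, and use $y_i$ as its label. We change this experiment in four steps.

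1. Simulate the reference string and the proofs.
2. Commit to zeros in place of $(K,s)$.
3. Replace $\rho_s$ by a truly random function.
4. Use fresh random bits even when an index repeats.

Each experiment, including its total regret, can be computed efficiently, and the total lies in $[0,T]$. So the first three steps change the expected regret negligibly, by zero knowledge, hiding and pseudorandomness respectively. The fourth changes it by at most $T^3/2^j$, which is negligible.

In the last experiment, everything except the hint, the bodies and the signals can be generated by the learner itself. Lemma 13 therefore gives regret at least $\kappa R/8\ge\kappa T^{1/\ell}/16$. Setups that are not good contribute negligibly to the original experiment. So for large $n$, some good setup gives regret at least $\kappa T^{1/\ell}/17$. □

## 6 Applications

Table 1 lists some games. In each row the exponent is attained unconditionally, and is optimal in the sense of Corollary 8 under LPN and NIZK.

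| Game | $\ell$ | Exponent of $T$ |
|---|---|---|
| Label always revealed | $\infty$ | $0$ |
| Ladder with $k\ge2$ rungs | $k$ | $1/k$ |
| Apple tasting | 2 | $1/2$ |
| Bandit classification, at least 3 labels | 2 | $1/2$ |
| Posted prices, $k\ge2$ values | 2 | $1/2$ |
| Apple tasting with an unreliable palate | 1 | $1$ |
| Two arms with binary rewards | 1 | $1$ |

Table 1: **Stopping numbers of specific games**

If the label is always revealed, then $S_i=\{d\}$ for all $i\ge1$, so $\ell=\infty$. We verify the other rows in order.

**Ladders.** Let $A=Y=\{1,\dots,k\}$. The regret is 1 when $a=y$ and 0 otherwise, and the signal is $\max\{a,y\}$. For $d=1$, induction gives $S_i=\{1,\dots,i\}$ and $A_i=\{i+1,\dots,k\}$. For other $d$, the revealing action 1 belongs to every $A_i$. So $\ell=k$. Together with the other rows, this shows that every stopping number occurs.

**Apple tasting and bandit classification.** In both games every label forms a cell by itself, so $S_1=\{d\}$. In apple tasting with $d=\text{bad}$, only rejection is left, so $S_2=Y$ and $A_2=\emptyset$. In bandit classification the learner names a label and is told whether it was right. Only the action $d$ is left, and with at least three labels we again get $S_2=Y$. Here $D=1$, so Theorems 1 and 5 recover the familiar $O(\sqrt{MT})$ bound.

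**Posted prices.** Let $A=Y=\{1,\dots,k\}$. The signal tells whether $y\ge a$. The regret is the lost revenue divided by $k$, which is positive unless $a=y$.

**Theorem 14** *For posted prices with a fixed $k\ge2$, we have $\ell=2$ and*

$$W(M,T)=\Theta\big(\min\{T,\sqrt{M^{k-1}T}\}\big).$$

**Proof:** The largest and the smallest members of any set can be isolated. So $S_1=\{d\}$ and $\ell\ge2$. For $d=1$, the only action in $A_1$ gives no information, so $\ell=2$. Since $D\le k-1$, Theorem 5 gives the upper bound.

For the lower bound, take $d=1$ and $\epsilon=\min\{1,\sqrt{M^{k-1}/T}\}$. Give label 1 weight 1, give each $y\ge2$ weight $\epsilon(2M)^{2-y}$, and normalize. The only $2M$-exposing observation is a sale at price $k$, which has probability $O(\epsilon M^{2-k})$. Price 1 has cost $\Omega(\epsilon)$, and every other price has cost $\Omega(1)$. So $W=\Omega(\min\{\epsilon T,M^{k-1}/\epsilon\})$. □

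By Theorem 4, the power of $M$ in Theorem 5 is thus not an artifact of our method.

**An unreliable palate.** Suppose that a good apple tastes bad with some probability strictly between 0 and 1, while bad apples always taste bad. For $d=\text{good}$, the whole of $Y$ is a stopping set, so $\ell=1$. It was suggested in [HLL00] that unbounded noise would need new ideas. Under our assumptions, efficient learnability in the standard model is not enough even for this one-sided noise.

**Two arms.** Let $Y=\{0,1\}^2$. Arm $a$ earns and reveals $y_a$, and its regret is $\max\{y_1,y_2\}-y_a$. Every cell has two labels, and neither arm is always optimal. So $\ell=1$. The resulting hardness is purely computational.

**Theorem 15** *Assume LPN and NIZK. For the two-armed game there is an efficiently learnable family on which an inefficient learner has regret $\mathrm{poly}(n)$ for all $T$, while every efficient learner has worst-case regret $\Omega(T)$ for every polynomial $T$ and all large $n$.*

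**Proof:** Take the family of Theorem 7, with an algorithm $B$ of mistake bound $M$. The inefficient learner uses the method of [AL99]. It keeps weighted lists, starting with the empty list at weight 1. On each trial it finds the weighted plurality $d$ of $B$'s predictions, and plays a uniformly random arm that is optimal for $d$. If the reward contradicts $d$, it replaces each list that predicted $d$ by its three extensions $(x_t,y)$ with $y\ne d$. Each extension gets one eighth of the list's weight.

Such an update multiplies the total weight by at most $7/8$. Some list always consists of correct counterexamples, and so has weight at least $8^{-M}$. Hence there are $O(M)$ updates.

Suppose that regret is possible on a trial. Then some arm that is optimal for $d$ has reward 0, and the other arm has reward 1. If $d\ne(0,0)$, the first arm contradicts $d$. If $d=(0,0)$, the second arm does. In either case an update occurs with probability at least $1/2$. So the regret is $O(M)$. □

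## 7 Conclusion

We have asked when an efficient algorithm for the standard model is enough for efficient learning from partial feedback. For finite games the answer is governed by the stopping number. A simple transformation attains regret $T^{1/\ell}$, up to a polynomial in the mistake bound. Under LPN and NIZK, no method attains a smaller exponent for all efficiently learnable classes. As in apple tasting, exploration need not look at anything except the current prediction. What is new in general games is that the learner must sometimes train its subroutine on labels it has only guessed.

Our result concerns the worst efficiently learnable class, and the classes of Theorem 7 are artificial. Natural classes may be easier, and their exponents remain to be found. Our constants, and the degree $D$, may also grow with the game, so games whose size grows with $n$ need separate study.

Two further questions concern the lower bound. We do not know whether the zero-knowledge assumption can be dropped from Theorem 7. We also do not know whether the full dependence on $M$ in Theorem 4 holds for all efficient learners under a standard assumption.
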